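# A model of strong error control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple testing procedures are usually required to control an error rate under every configuration of true and false hypotheses. The existing economic model of multiple testing explains control only under the global null. We study a researcher who chooses which treatments to test and a planner who wants her to leave out the harmful ones. For independent tests and general benefits and costs, we characterize exactly which monotone procedures the planner can allow. Allowing all of them is uniformly optimal. With fixed costs, the classical error rates emerge as necessary and sufficient conditions. Known, equal stakes give the marginal false discovery rate. Private stakes give strong control of the per-family or the family-wise error rate, provided costs can be reimbursed. A planner who instead mandates one rule per study, and wants exactly the beneficial treatments in a large pool tested, must use a critical value that does not depend on the number of hypotheses.

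**Keywords:** false discovery rate, family-wise error rate, marginal cost, pre-analysis plans

**JEL Codes:** C12, D82

## 1 Introduction

A sponsor seeking approval of a drug for several subgroups is normally asked to control the family-wise error rate (FWER) *strongly*, that is, whichever hypotheses are true. A geneticist is more often asked to control the false discovery rate (FDR). Each may choose any procedure that meets the requirement. Statistical theory explains how to meet these requirements, but takes them as given.

Viviano, Wüthrich and Niehaus (2026, henceforth VWN) set out to derive such requirements from incentives. Their researcher pays $C(J)$ to test a set $J$ of treatments and earns $b$ per approval. They show that separate $t$-tests at the average-cost level $C(J)/(b|J|)$ are optimal for a maximin planner. Three gaps remain. The error rates in their model are evaluated under the global null, so nothing calls for strong control or for the FDR. No protocol in their class is uniformly most powerful. And their $t$-test result requires the planner and the researcher to weight treatments alike; they leave the other case open.

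This paper addresses all three by examining the researcher's choice of $J$. A rule that deters a study of harmful treatments need not deter adding a harmful treatment to a good study. Under fixed costs, a researcher with one very effective treatment loses almost nothing from a Bonferroni correction, and each treatment she adds is a free lottery ticket. A maximin planner who does not know the welfare weights must deter this behavior. We call a set of allowed analysis plans *safe* if it does so.

Our main result identifies the largest safe set for general benefits and costs (Proposition 3.1). It consists of all plans satisfying an explicit error criterion. The optimal regulation therefore has the form seen in practice: announce a criterion and let the researcher choose the procedure. Proposition 4.1 gives the corresponding characterization when costs are fixed and the researcher's stakes are private.

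The table lists the resulting criteria for a study with fixed cost $c$. PFER is the per-family error rate, the expected number of false findings.

| What the planner knows | Instrument | Necessary and sufficient condition |
|---|---|---|
| The first approval is worth $b$, later ones nothing | None | FWER $\le c/b$ under the global null |
| Each approval is worth $b$ | A share $q$ of findings is not honored | Marginal FDR $\le q$ in Dirac–uniform configurations with a true effect; $(1-q)\,$PFER $\le c/b$ under the global null |
| Each approval is worth at most $b$, additively | Costs can be reimbursed | PFER $\le c/b$, strongly |
| All approvals together are worth at most $b$ | Costs can be reimbursed | FWER $\le c/b$, strongly |

We then ask what happens if the planner mandates one rule for each $J$, as in VWN. Suppose the pool of treatments is large and the rule must lead the researcher to test exactly the beneficial ones. Then the rule must be additive across hypotheses (Proposition 5.1). There is a unique uniformly most powerful such rule, and its critical value does not vary with $|J|$, whatever the cost function.

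The idea of setting test size by a cost-benefit ratio is due to Tetenov (2016). For one hypothesis, Bates et al. (2022) show that the largest menu deterring null agents consists of rescaled e-values, and that offering it is optimal. We borrow their largest-menu viewpoint. The new difficulty is that a researcher with several treatments has an outside option, a smaller study, whose value depends on the menu itself. Chugg, Ghosh and Ramdas (2026) treat one hypothesis with sequential data, using e-processes and optimal stopping. Chugg, Jordan and Ramdas (2026) consider many agents with one hypothesis each, and impose FDR-type control as a separate goal. Kasy and Spiess (2023) study pre-analysis plans as a way to use an analyst's private information.

In statistics, closure principles describe the procedures that control a *given* error rate (Marcus et al., 1976; Xu et al., 2025). We derive the error rate. Finner and Roters (2001) observed that FDR procedures can be manipulated by adding hypotheses that are sure to be rejected, and this manipulation drives the necessity part of Proposition 4.1.

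## 2 Model

### 2.1 The researcher's problem

**Evidence.** There is a finite pool of treatments. Testing treatment $j$ yields a $z$-statistic $X_j$. Throughout, $Z$ is a vector of independent standard normals, and $P$ denotes its law in any dimension.

The researcher knows the set $A$ of beneficial treatments. The law $F$ of $X_A$ has a coordinatewise nondecreasing density with respect to $P$. For $j\notin A$, we have $X_j=\theta_j+Z_j$ with $\theta_j<0$, independently of $X_A$. A researcher is *normal* if $F=\mathcal N(\theta_A,I)$ with $\theta_A\ge0$.

**Benefits and costs.** Testing $J$ costs $C(J)$. Costs are *fixed* if $C(J)=c>0$ for every nonempty $J$. Approval of a set $S$ is worth $B(S)$ to the researcher, and the planner knows only that $B$ belongs to a class $\mathcal B$.

The planner can reimburse at most a share $s\in[0,1]$ of the cost; in VWN, $s=0$. The most the researcher can earn from testing $J$ is thus
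$$\Pi_B(J)=B(J)-(1-s)C(J).$$

**Assumption 2.1.** For each $B\in\mathcal B$, the set functions $B$, $C$ and $\Pi_B$ are nondecreasing and vanish at $\emptyset$.

Monotonicity of $\Pi_B$ says that a treatment sure to be approved is worth testing.

**Plans.** A *plan* specifies a set $J$ to test, a possibly randomized set $S(x_J)\subseteq J$ of approvals, and the cost $\tau(x_J)\in[(1-s)C(J),C(J)]$ that the researcher bears. Her payoff given the data is
$$Y_B(x_J)=\mathbb E\,B(S(x_J))-\tau(x_J).$$
We require $Y_B$ to be nondecreasing for every $B\in\mathcal B$, so that she never gains by weakening her evidence.

### 2.2 The planner's problem

The planner commits to a *regulation*, a set of plans that includes the empty plan. The researcher picks one before seeing any data.

**Definition 2.1 (Safety).** A regulation is *safe* if, for every researcher and every plan in it, some plan in it with $J\subseteq A$ gives her at least the same expected payoff. A plan is *permissible* if it belongs to some safe regulation.

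As in VWN, ties are resolved in the planner's favor.

**Remark 2.1 (Maximin optimality).** Welfare in VWN's linear model is $\sum_j\omega_j\theta_j\Pr(j\in S)$. It is nonnegative for all positive weights $\omega$ exactly when no harmful treatment can be approved. If every tested treatment has some chance of approval, safety is therefore their maximin requirement with unknown weights. Unlike VWN, we allow several plans for one $J$, hold the design fixed given $J$, and do not bound the effects.

## 3 Optimal regulation with known benefits

### 3.1 Characterizing safe regulations

We begin with a necessary condition that holds for any class $\mathcal B$.

**Lemma 3.1.** If a regulation is safe for normal researchers, each of its plans satisfies
$$\mathbb E\,Y_B(x_A,Z_{J\setminus A})\le\Pi_B(A)\quad\text{for all }B\in\mathcal B,\ A\subseteq J,\ x_A\in\mathbb R^A.\tag{1}$$

*Proof.* See Appendix A.1.

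Taking $A=\emptyset$ gives the global-null constraint of VWN. For the rest of this section, let $\mathcal B=\{B\}$ and drop the subscript $B$.

With variable costs, the exact condition is stronger than (1). Order $J$ as $j_1,\dots,j_n$, let $A_k=\{j_1,\dots,j_k\}$, and define
$$V_n=Y,\qquad V_k(x_{A_k})=\max\big\{-C(A_k),\ \mathbb E\,V_{k+1}(x_{A_k},Z_{j_{k+1}})\big\}.\tag{2}$$
Thus $V_k$ is the value of an optimal stopping problem. Someone who has seen $x_{A_k}$ runs the remaining arms in order, all with zero effect, and may abandon the study to save their cost. The criterion is
$$V_k(x_{A_k})\le\Pi(A_k)\quad\text{for every ordering, every }0\le k\le n,\text{ and every }x_{A_k}.\tag{3}$$
Let $\mathcal R^*$ be the set of plans that satisfy (3).

**Proposition 3.1 (The largest safe regulation).** Let Assumption 2.1 hold.

1. $\mathcal R^*$ is safe. Moreover, for every researcher, each plan in $\mathcal R^*$ is matched or beaten by a plan in $\mathcal R^*$ that tests exactly $A$.
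2. Every safe regulation is contained in $\mathcal R^*$.
3. If costs are fixed, (3) is equivalent to (1), and part 2 holds for every regulation that is safe for normal researchers.

*Proof.* See Appendix A.2.

Among safe regulations, $\mathcal R^*$ therefore maximizes the net value of correct approvals for all researchers at once. With fixed costs, $s=0$ and $B(S)=b|S|$, it maximizes the expected number of correct approvals, so it is uniformly most powerful. Every researcher with a beneficial treatment is also willing to experiment, which is the second goal of VWN's planner.

Sufficiency rests on a simple offer. The researcher may drop an arm, have its statistic replaced by simulated noise, and be compensated for the false approvals she gives up. Criterion (3) says that the planner can always pay this compensation. Necessity says that no other scheme does better. Stopping enters even though the researcher cannot stop, because a smaller study puts less of her money at risk.

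**Example 3.1 (Gatekeeping).** Let $s=0$, $B(S)=|S|$ and $C(J)=\kappa|J|$ with $0<\kappa<1$. Test treatment 1 at level $a=2\kappa/(1+\kappa)$. If it passes, test treatment 2 at level $\kappa$. This plan satisfies (1), with equality under the global null. For the ordering $(1,2)$, however, $V_1$ is $1-\kappa$ after a pass and $-\kappa$ otherwise. Hence $V_0=a-\kappa>0$, and the plan is not permissible.

### 3.2 Error rates

A *procedure* maps $x_J$ to a set of findings $D(x_J)\subseteq J$, with $D(x)\subseteq D(x')$ whenever $x\le x'$. It is *consistent* if there is a finite $t$ such that $x_j\ge t$ implies $j\in D(x)$. The procedures of Bonferroni, Holm (1979), and Benjamini and Hochberg (1995) are consistent.

We identify $D$ with the plan $S=D$, $\tau=C(J)$. To honor $D$ *at rate* $1-q$ is to replace its findings by $\emptyset$ with probability $q$. For $N\subseteq J$, let
$$v(N)=\sup_x\ \mathbb E\,\big|D(x_{J\setminus N},Z_N)\cap N\big|.$$
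This is the PFER in the Dirac–uniform configuration, where the effects in $N$ are zero and the others are arbitrarily large.

**Corollary 3.1 (Weak FWER and FDR).** Let costs be fixed, $c<b$ and $s=0$.

1. If $B(S)=b\,1\{S\ne\emptyset\}$, a procedure is permissible if and only if $\Pr(D(Z)\neq\emptyset)\le c/b$.
2. If $B(S)=b|S|$, a consistent procedure honored at rate $1-q$ is permissible if and only if
$$\frac{v(N)}{|J\setminus N|+v(N)}\le q\ \text{ for all }N\subsetneq J,\qquad\text{and}\qquad(1-q)\,v(J)\le\frac cb.\tag{4}$$
3. In the setting of part 2, the Benjamini–Hochberg procedure at level $c/b$, honored at rate $(1-c/b)^2$, is permissible for any number of hypotheses.

*Proof.* See Appendix A.3.

The ratio in (4) is the marginal FDR, expected false findings divided by expected findings. We assumed no loss function involving this ratio. It appears because the researcher must be paid in true approvals for the false ones she forgoes, and the supply of true approvals is proportional to the number of true effects.

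If all findings are honored, only the cost of an additional arm can deter her. Recall that $C$ is *submodular* if the cost of adding a treatment weakly falls as the study grows.

**Corollary 3.2 (Marginal cost).** Let $s=0$, $B(S)=\sum_{j\in S}b_j$ with $b_j>0$, and let $C$ be submodular. A consistent procedure is permissible if and only if
$$v(\{j\})\le a_j(J):=\frac{C(J)-C(J\setminus\{j\})}{b_j}\quad\text{for all }j\in J.\tag{5}$$
Separate one-sided tests at the levels $a_j(J)$ are permissible. Almost surely, they make every finding that any permissible consistent procedure makes.

*Proof.* See Appendix A.4.

Condition (5) parallels the incremental-cost test for cross-subsidies in Faulhaber (1975). VWN's average-cost levels violate it whenever average cost exceeds marginal cost.

## 4 Optimal regulation with private benefits

A regulator rarely knows what each approval is worth to a sponsor. We consider two classes of benefits, and single out a member $L_N$ of the class for each set $N$.

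- **Additive stakes.** $\mathcal B$ consists of all $B(S)=\sum_{j\in S}b_j$ with $b_j\in[0,b]$. Let $L_N(S)=b|S\cap N|$.
- **Arbitrary stakes.** $\mathcal B$ consists of all nondecreasing $B$ with $B(\emptyset)=0$ and $B\le b$. Let $L_N(S)=b\,1\{S\cap N\neq\emptyset\}$.

**Proposition 4.1 (Strong control).** Let costs be fixed and $s=1$. For either class, the plans satisfying
$$\mathbb E\,Y_{L_N}(x_{J\setminus N},Z_N)\le0\quad\text{for all }N\subseteq J\text{ and all }x_{J\setminus N}\tag{6}$$
form a safe regulation. It contains every regulation that is safe for normal researchers. In particular:

1. With additive stakes, a procedure is permissible if and only if it strongly controls the PFER at level $c/b$.
2. With arbitrary stakes, a procedure is permissible if and only if it strongly controls the FWER at level $c/b$.

*Proof.* See Appendix A.5.

With private stakes, the true effects may be worthless to the researcher, so approving them cannot compensate her. Only the cost of the study is available, and it does not grow with the number of true effects. The model thus assigns the FDR to settings where findings are interchangeable, and the FWER to settings where their values are private and may interact.

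**Remark 4.1 (Other costs).** Necessity uses neither reimbursement nor fixed costs. Any regulation is also a regulation for $s=1$, so Lemma 3.1 always forces strong control at level $C(J)/b$. Conversely, if $s=1$, strong control at level $c_0/b$ suffices, where $c_0=\min_jC(\{j\})$. The regulation in Proposition 4.1 with $c=c_0$ is then feasible, and adding versions of its plans with a larger constant $\tau$ keeps it safe.

## 5 Main extensions

### 5.1 Mandated protocols

A *protocol* offers exactly one plan for each $J$. In this subsection, plans need not be monotone. The vector $X$ is normal with mean $\theta$, unit variances and a common correlation $\rho\in[0,1)$, which covers a shared control group.

Let the pool be countably infinite, with $s=0$, $B(S)=b|S|$ and $C(J)=C_{|J|}$. A protocol is *anonymous* if the payoff from any $n$ treatments is one symmetric function $Y_n$. It is *efficient* if $A=\{j:\theta_j\ge0\}$ is an optimal choice whenever this set is finite. Define
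$$c_*=\inf_{n\ge1}\frac{C_n}{n},\qquad p_*=\inf_{n\ge1}\Big(b-\frac{C_n}{n}\Big),$$
and assume $p_*>0$.

**Proposition 5.1 (Efficient protocols do not adjust).**

1. An anonymous protocol is efficient if and only if, for all $n$,
$$Y_n(x)=\sum_{j=1}^ng(x_j)\quad\text{a.e.},$$
for a single function $g$ with $-c_*\le g\le p_*$ and $\theta\,\mathbb E\,g(\theta+Z_1)\ge0$ for all $\theta\in\mathbb R$.
2. Among these protocols, the expected number of approvals is maximized for all effects at once by
$$g^*(x)=(p_*+c_*)\,1\{x\ge\Phi^{-1}(1-\alpha^*)\}-c_*,\qquad\alpha^*=\frac{c_*}{p_*+c_*}.$$
The maximizer is unique up to null sets. If $c_*=0$, every efficient anonymous protocol has $g=0$, so its payoffs ignore the data.
3. For each $m$, take any efficient protocol for a pool of $m$ treatments, anonymous or not. Assign fixed effects $\theta_1,\dots,\theta_n\ge0$ to randomly chosen treatments, and let the rest be harmful. As $m\to\infty$, the upper limit of the expected number of approvals is at most its value under $g^*$.

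*Proof.* See Appendix A.6.

For $C_n=c_f+c_vn$, the level is
$$\alpha^*=\frac{c_v}{b-c_f}.$$
To implement $g^*$, approve the treatment with the largest statistic with probability $c_f/b$, and otherwise approve those significant at level $\alpha^*$. The fixed cost is then covered by a lump sum rather than by a threshold that moves with $n$.

When all costs are fixed, the case in which VWN obtain Bonferroni, an efficient mandated protocol cannot reward evidence at all. By Proposition 3.1 and Corollary 3.1, a regulation that lets the researcher choose her analysis can.

### 5.2 Imperfectly informed researchers

Now let $X=\theta+Z$, where the researcher has an arbitrary integrable prior on $\theta$ and so need not know any signs.

**Proposition 5.2.**

1. Under the regulations in Propositions 3.1 and 4.1, she never gains by testing a treatment she is sure is harmful.
2. In the setting of Corollary 3.2, mandate separate tests at the levels $a_j(J)$, assumed less than one. Then every treatment in her optimal study satisfies $\mathbb E[\theta_j1\{j\in S\}]\ge0$. This holds for any correlation among the statistics.

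*Proof.* See Appendix A.7.

By part 2, marginal-cost tests are maximin optimal in VWN's sense for all welfare weights.

## 6 Empirical illustration and scope

VWN calibrate $c_f/c_v=2.56$ for clinical trials. With a single-hypothesis level of 5%, their levels for two and three hypotheses are 3.2% and 2.6%. For the same costs, Corollary 3.2 gives 1.40% for any study with at least two hypotheses, and Proposition 5.1 gives 1.46% for every study. Both are stricter than Bonferroni for two or three hypotheses and more lenient from four onward. For program evaluations, their estimated cost elasticity of 0.132 gives a marginal-cost level of 0.48% for two arms, against their 2.7%.

The results have three limits. First, Propositions 3.1 and 4.1 use independence to simulate a dropped arm. Second, with variable costs, our proof that (3) is necessary uses non-normal alternatives; from normal ones we obtain only (1). Third, a permissible procedure need not be safe on its own. The planner must also offer the smaller studies that compensate for dropped arms.

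## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Take the normal researcher with benefit $B$, effect $t>0$ on $A$, and effect $-\varepsilon$ elsewhere. A plan with $J'\subseteq A$ pays at most $\Pi_B(J')\le\Pi_B(A)$. Safety therefore gives $\mathbb E\,Y_B(X_J)\le\Pi_B(A)$.

As $t\to\infty$, $\Pr(X_A\ge x_A)\to1$. Since $Y_B$ is bounded and nondecreasing,
$$\mathbb E\,Y_B(x_A,Z_{J\setminus A}-\varepsilon)\le\Pi_B(A).$$
Now let $\varepsilon\to0$, using continuity of normal laws in total variation. ∎

### A.2 Proof of Proposition 3.1

Every nondecreasing measurable $Y$ with $-C(J)\le Y\le\Pi(J)$ is the payoff of a plan. To see this, write $Y=w\Pi(J)-(1-w)C(J)$ with $w\in[0,1]$. Approve all of $J$ with probability $w$ and nothing otherwise, and set $\tau=(1-sw)C(J)$. Conversely, every plan's payoff lies in this range. We may therefore work with payoffs. Each $V_k$ in (2) is bounded and nondecreasing.

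**Step 1: Dropping a harmful treatment.** Let $Y$ on $J$ satisfy (3), and let $j\in J$. On $J'=J\setminus\{j\}$, define
$$Y'(x)=\max\{-C(J'),\ \mathbb E\,Y(x,Z_j)\}.$$
This is $V_{n-1}$ for any ordering that ends with $j$. Hence $Y'\le\Pi(J')$, and $Y'$ is the payoff of a plan.

For any ordering of $J'$, the recursion for $Y'$ coincides with the recursion for $Y$ under that ordering followed by $j$. So $Y'$ satisfies (3).

If $j$ is harmful, then $X_j\le Z_j$, and $Z_j$ is independent of $X_{J'}$. Thus
$$\mathbb E\,Y(X_J)\le\mathbb E\,Y(X_{J'},Z_j)\le\mathbb E\,Y'(X_{J'}).$$
Dropping the harmful treatments one at a time shows that $\mathcal R^*$ is safe.

**Step 2: Adding beneficial treatments.** Let $Y$ on $J\subseteq A$ satisfy (3), and regard it as a function of $x_A$. By Assumption 2.1, it lies in $[-C(A),\Pi(A)]$.

Fix an ordering of $A$, with initial segments $A_k$ and recursion $V'_k$. Let $V_\ell$ be the recursion for the induced ordering of $J$, and put $\ell(k)=|A_k\cap J|$. We claim that $V'_k\le V_{\ell(k)}$.

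This holds with equality at $k=|A|$. Suppose it holds at $k+1$. The first term in the maximum defining $V'_k$ satisfies $-C(A_k)\le-C(A_k\cap J)\le V_{\ell(k)}$. If the next treatment lies outside $J$, the second term is at most $V_{\ell(k)}$. If it lies in $J$, the second term is at most $\mathbb E\,V_{\ell(k)+1}(\cdot,Z_{j_{k+1}})\le V_{\ell(k)}$. This proves the claim.

It follows that $V'_k\le\Pi(A_k\cap J)\le\Pi(A_k)$, which completes part 1.

**Step 3: Two properties of a safe regulation.** Let $\mathcal R$ be safe. For a law $F$ on $\mathbb R^A$ with nondecreasing density, let $U_A(F)$ be the supremum of $\mathbb E_FY'$ over the plans in $\mathcal R$ that test a subset of $A$. Then $0\le U_A(F)\le\Pi(A)$.

First, for $j\notin A$,
$$U_{A\cup\{j\}}(F\otimes P)\le U_A(F).\tag{7}$$
Indeed, take a plan in $\mathcal R$ that tests a subset of $A\cup\{j\}$. By safety, it pays at most $U_A(F)$ to the researcher with beneficial set $A$, law $F$ and $\theta_j=-\varepsilon$. Let $\varepsilon\to0$.

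Second, let $E$ be an increasing set with $F(E)>0$. The conditional law $F_E=F(\cdot\mid E)$ again has a nondecreasing density. Every plan testing a subset of $A$ pays at least $-C(A)$ outside $E$. Therefore
$$U_A(F)\ge F(E)\,U_A(F_E)-(1-F(E))\,C(A).\tag{8}$$

**Step 4: Necessity.** Fix a plan in $\mathcal R$ and an ordering. We show by backward induction that
$$U_{A_k}(F)\ge\mathbb E_FV_k\quad\text{for every }F\text{ on }\mathbb R^{A_k}\text{ with nondecreasing density}.\tag{9}$$
For $k=n$, this holds because the plan belongs to $\mathcal R$.

For $k<n$, let $h(x)=\mathbb E\,V_{k+1}(x,Z_{j_{k+1}})$ and $E=\{h>-C(A_k)\}$. The set $E$ is increasing. If $F(E)=0$, then $\mathbb E_FV_k=-C(A_k)\le0\le U_{A_k}(F)$. Otherwise, (7) and the induction hypothesis give
$$U_{A_k}(F_E)\ge U_{A_{k+1}}(F_E\otimes P)\ge\mathbb E_{F_E}h.$$
Substituting into (8),
$$U_{A_k}(F)\ge\mathbb E_F[h1_E]-(1-F(E))\,C(A_k)=\mathbb E_FV_k.$$
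This proves (9).

Finally, fix $x$ and take $F=P(\cdot\mid X_{A_k}\ge x)$. Then
$$V_k(x)\le\mathbb E_FV_k\le U_{A_k}(F)\le\Pi(A_k),$$
which proves part 2.

**Step 5: Fixed costs.** Since $Y\ge-c$, the first term in (2) never exceeds the second when $k\ge1$. Hence $V_k=\mathbb E\,Y(x_{A_k},Z_{J\setminus A_k})$ for $k\ge1$, and $V_0=\max\{0,\mathbb E\,Y(Z_J)\}$. So (3) is equivalent to (1), and Lemma 3.1 gives part 3. ∎

### A.3 Proof of Corollary 3.1

We apply (1). In part 1, it holds automatically for $A\ne\emptyset$, and $A=\emptyset$ gives the stated bound.

In part 2, let $A=J\setminus N$. Monotonicity and consistency give
$$\sup_x\mathbb E|D(x_A,Z_N)|=|A|+v(N).$$
So (1) reads $(1-q)(|A|+v(N))\le|A|$ for $A\neq\emptyset$, and $(1-q)v(J)\le c/b$ for $A=\emptyset$. This is (4).

For part 3, we use a standard leave-one-out calculation; see Finner and Roters (2001) for related formulas. Put $a=c/b$. Let $r_k$ be the expected number of findings when $k$ of the $n$ $p$-values are zero and the rest are independent and uniform.

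A uniform $p_j$ is rejected exactly when $p_j\le aR_j/n$, where $R_j$ is the number of findings after setting $p_j$ to zero. Since $R_j$ is independent of $p_j$,
$$r_k=k+(n-k)\frac an\,r_{k+1}\le k+a\,r_{k+1},\qquad r_n=n.$$
Iterating gives $r_k\le k/(1-a)+a/(1-a)^2$. Hence $(1-a)^2r_k\le(1-a)k+a$. This is at most $k$ for $k\ge1$, and equals $c/b$ for $k=0$. ∎

### A.4 Proof of Corollary 3.2

For necessity, apply (1) with $A=J\setminus\{j\}$ and let $x_A\to\infty$. Consistency gives
$$B(A)+b_jv(\{j\})-C(J)\le B(A)-C(A),$$
which is (5).

For sufficiency, let $I_j$ be the set of $z$ such that $j\in D(x_{J\setminus\{j\}},z)$ for some $x$. It is the increasing union of the half-lines obtained as $x\to\infty$. So it is a half-line with $P(I_j)=v(\{j\})\le a_j(J)$.

By submodularity, $b_jP(I_j)\le C(A_k\cup\{j\})-C(A_k)$ for $j\in J\setminus A_k$. Backward induction in (2) then yields
$$V_k\le\sum_{i\in A_k}b_i1\{x_i\in I_i\}-C(A_k)\le\Pi(A_k).$$
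The same bound applies to separate tests at the levels $a_j(J)$. Their rejection regions contain the sets $I_j$ up to endpoints. ∎

### A.5 Proof of Proposition 4.1

**Necessity.** Apply Lemma 3.1 with $B=L_N$ and $A=J\setminus N$. Since $s=1$, we have $\Pi_B(A)=L_N(A)=0$, which gives (6).

**Sufficiency.** Take a plan satisfying (6) and a harmful $j\in J$. Let $J'=J\setminus\{j\}$, and define a map $T$ on sets as follows.

- With additive stakes, $T(S)=S\setminus\{j\}$.
- With arbitrary stakes, $T(S)=S$ if $j\notin S$, and $T(S)=\emptyset$ otherwise.

For $B\in\mathcal B$, put
$$B^j(S)=B(T(S))+b\,1\{j\in S\}.$$
With additive stakes, this replaces $b_j$ by $b$. With arbitrary stakes, it raises the value of every set containing $j$ to $b$. In both cases,
$$B^j\in\mathcal B,\qquad B^j\ge B,\qquad(L_N)^j=L_{N\cup\{j\}}\ \text{ for }N\subseteq J'.\tag{10}$$

Define a plan on $J'$ that draws $Z_j$, approves $T(S(x,Z_j))$, and sets
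$$\tau'(x)=\mathbb E\big[\tau(x,Z_j)-b\,1\{j\in S(x,Z_j)\}\big].$$
Clearly $\tau'\le c$, and (6) with $N=\{j\}$ gives $\tau'\ge0$. The payoff of this plan is
$$Y'_B(x)=\mathbb E\,Y_{B^j}(x,Z_j).$$
By the first and third properties in (10), $Y'_B$ is nondecreasing and the new plan satisfies (6). By the second property and $X_j\le Z_j$,
$$\mathbb E\,Y_B(X_J)\le\mathbb E\,Y_{B^j}(X_{J'},Z_j)=\mathbb E\,Y'_B(X_{J'}).$$
If $J'=\emptyset$, the right side is $-\tau'\le0$, and we use the empty plan instead. Dropping the harmful treatments one at a time proves safety.

**Procedures.** For a procedure, (6) says that
$$\sup_x\ \mathbb E\,L_N(D(x_{J\setminus N},Z_N))/b\le c/b.$$
By monotonicity, the left side bounds the PFER (respectively, the FWER) at every $\theta$ whose nonpositive coordinates form $N$. It is approached when $\theta_N=0$ and $\theta_{J\setminus N}\to\infty$. So (6) is exactly strong control. ∎

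### A.6 Proof of Proposition 5.1

If $Y_n=\sum_jg(x_j)$ and the sign condition holds, testing exactly $A$ is optimal. For the converse, first let $\rho=0$. Note that $|Y_n|\le bn$ and $Y_0=0$.

**Step 1: A martingale identity.** Let $u_n(\theta)=\mathbb E_\theta Y_n$. For $\theta\in(0,\infty)^n$ and $\varepsilon>0$, efficiency gives
$$u_{n+1}(\theta,-\varepsilon)\le u_n(\theta)\le u_{n+1}(\theta,\varepsilon).$$
By continuity, $u_{n+1}(\theta,0)=u_n(\theta)$. Normal laws whose means range over an open set form a complete family. Hence
$$\mathbb E\,Y_{n+1}(x,Z_{n+1})=Y_n(x)\quad\text{for almost every }x.\tag{11}$$

**Step 2: Interactions vanish.** We use the decomposition of Hoeffding (1948). Define
$$g_k(x_1,\dots,x_k)=\sum_{K\subseteq\{1,\dots,k\}}(-1)^{k-|K|}\,Y_{|K|}(x_K).$$
Möbius inversion gives $Y_n(x)=\sum_{K\subseteq\{1,\dots,n\}}g_{|K|}(x_K)$. By (11), $g_k$ integrates to zero in each argument, so these terms are orthogonal under $P$. Therefore
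$$\binom nk\,\mathbb E\,g_k(Z)^2\le b^2n^2\quad\text{for all }n\ge k.$$
Letting $n\to\infty$ shows that $g_k=0$ a.e. for $k\ge3$.

For $k=2$, let the coordinates be i.i.d. with a bounded density $f$ relative to $P$. Then
$$\Big|\,n\int g_1f\,dP+\binom n2\iint g_2(x,y)f(x)f(y)\,dP\,dP\,\Big|\le bn\quad\text{for all }n.$$
So the double integral vanishes for every bounded $f\ge0$. By polarization, $g_2$ integrates to zero over every measurable rectangle, and hence $g_2=0$ a.e. Thus $Y_n=\sum_jg(x_j)$ with $g=Y_1$.

**Step 3: Correlation and bounds.** For $\rho>0$, write $X_j=\theta_j+\sqrt{1-\rho}\,Z_j+\sqrt\rho\,W$, where $W$ is an independent standard normal. Averaging $Y_n$ over $W$ gives an efficient protocol for independent noise of variance $1-\rho$. Steps 1 and 2 apply to it. So $\mathbb E_\theta Y_n(X)=\mathbb E_\theta\sum_jY_1(X_j)$ for all $\theta$, and completeness again gives additivity.

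The sign condition is efficiency for a single treatment. The bounds $-C_n\le\sum_jg(x_j)\le bn-C_n$ hold a.e. for all $n$ exactly when $-c_*\le g\le p_*$ a.e. This proves part 1.

**Step 4: The most powerful protocol.** The sign condition and continuity give $\mathbb E\,g(Z_1)=0$. If $c_*=0$, then $g\ge0$, and so $g=0$ a.e.

Otherwise, $(g+c_*)/(p_*+c_*)$ is a test of size $\alpha^*$. By the Neyman–Pearson lemma, $g^*$ uniquely maximizes $\mathbb E\,g(\theta+Z_1)$ for each $\theta>0$. It satisfies the sign condition because it is nondecreasing. The expected number of approvals is $(C_n+\sum_j\mathbb E\,g(X_j))/b$, which proves part 2.

**Step 5: Finite pools.** Efficiency and the payoff bounds are linear inequalities. Averaging a protocol over all relabelings of the pool therefore keeps it efficient, makes it anonymous, and preserves the quantity in part 3.

Choose a subsequence attaining the upper limit. Pass to a further subsequence along which every averaged $Y_n$ converges weak-* in $L^\infty$. Expected payoffs then converge. Each efficiency inequality involves finitely many treatments, so the limit is an efficient anonymous protocol for the infinite pool. Part 2 applies to it. ∎

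### A.7 Proof of Proposition 5.2

The steps that drop $j$ in Appendices A.2 and A.5 use only that $X_j\le Z_j$, with $Z_j$ independent of the other statistics. This proves part 1.

For part 2, let $J$ be optimal and $j\in J$. Write $a=a_j(J)$. The claim is trivial if $a=0$. Otherwise, let $G(\theta)=\Phi(\theta-\Phi^{-1}(1-a))$.

By submodularity, dropping $j$ weakly raises the levels of the other tests. It also saves $b_ja$. Optimality of $J$ thus requires $\mathbb E\,G(\theta_j)\ge a$.

Since $G$ is log-concave, $G(\theta)\le ae^{h\theta}$ with $h=G'(0)/a>0$. Hence
$$(1-h\theta)\,G(\theta)\le e^{-h\theta}G(\theta)\le a.$$
Taking expectations gives $h\,\mathbb E[\theta_jG(\theta_j)]\ge\mathbb E\,G(\theta_j)-a\ge0$. Only marginal distributions were used. ∎
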